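\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\ASD}{\mathsf{ASD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\on}{\{-1,1\}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Noise Tolerance and Differential Privacy\\ for Every Active Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the label savings of active learning can be combined with noise tolerance and with differential privacy whenever these properties are available in passive learning. Our main result is an efficient black-box reduction. If a concept class is efficiently learnable from statistical queries, then \emph{every} efficient active learner for it, over any distribution, can be simulated using active statistical queries and unlabeled samples. The number of queries and their inverse tolerance are polynomial in the number $m$ of labels and do not depend on the size of the pool. This answers a question of Balcan and Feldman \cite{BF13} and makes all such learners tolerant to random classification noise.

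We also determine the cost of each property in labels. For a class of VC dimension $d$, noise of rate $\eta$ can be tolerated with $\tilde O(md/(1-2\eta)^2)$ labels. The factor $d$ is necessary, even with a doubly exponential pool. In contrast, approximate differential privacy with polynomially small $\delta$ costs only a constant number of runs of the learner, at polynomially smaller error. Finally, we give a dimension that characterizes active statistical learning over a fixed distribution.
\end{abstract}

\section{Introduction}
An active learner receives a pool of unlabeled examples and pays only for the labels it chooses to see. For many classes and distributions this reduces the number of labels needed for error $\eps$ from $\Omega(1/\eps)$ to $\mathrm{polylog}(1/\eps)$ \cite{FSST97,Das05,BL13}. The algorithms that achieve this tend to be fragile. Each request depends on the earlier answers, so one wrong label can derail the computation, and one record can determine the output.

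In passive learning, the statistical query (SQ) model of Kearns \cite{Kea98} gives a general remedy. Most known algorithms have SQ versions, and these tolerate random classification noise (RCN) and can be run privately \cite{BDMN05}. Balcan and Feldman \cite{BF13} introduced an active version of the model, with the same two benefits, and designed algorithms in it for thresholds, rectangles and halfspaces over log-concave distributions. They asked whether active statistical algorithms are essentially as powerful as efficient example-based ones. They also asked for an active analogue of the SQ dimension, and raised the question of the sample complexity of private active learning.

Later work gave much sharper noise-tolerant algorithms for halfspaces over well-behaved distributions \cite{ABL17,YZ17,ZL21}. These rely on the geometry of that problem. To our knowledge, no efficient method was known for making an arbitrary pool-based learner tolerant to noise, or private, while keeping its savings.

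\subsection{Our Results}
Let $\A$ be any active algorithm that requests $m$ noiseless labels from a pool of $N$ random points. Typically $m$ is polylogarithmic in $1/\eps$ and $N$ is polynomial in $1/\eps$.

We show that $\A$ can be simulated by at most $m$ calls to a \emph{passive} learner, each with error $\Theta(1/m)$ and over a filtered version of the input distribution (Theorem~\ref{th:simulate}). The simulation is efficient and reproduces the output distribution of $\A$. Hence, for every class that is efficiently learnable from SQs, every efficient active learner has an efficient statistical version that also uses unlabeled samples. The condition on the class is necessary (Corollary~\ref{cor:sq}). So in this variant of the model, the question of Balcan and Feldman has the same answer as its passive counterpart, class by class.

The difficulty is that a noisy label cannot be checked, since the same point may never appear again. We therefore do not try to recover the labels that one execution asks for. Over the choice of the pool, the $t$-th request of $\A$ has a distribution. We learn the target over this distribution, using one example from each of many independent executions, and let the resulting hypothesis answer the $t$-th request in all later executions.

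\smallskip\noindent{\bf The cost of noise:}
Ignoring running time, $\A$ can be simulated under bounded (Massart) noise of rate $\eta$ with $\tilde O(md/(1-2\eta)^2)$ labels and a polynomial pool, where $d$ is the VC dimension (Theorem~\ref{th:upper}). If requests could be repeated with fresh noise, the factor $d$ would not be needed. We prove that in pool-based learning it is needed. For $d$ between about $\log m$ and $m/\log m$, there is a problem that takes $m$ labels without noise and $\tilde\Omega(md/(1-2\eta)^2)$ labels under RCN (Theorem~\ref{th:lower}). This bound holds for all algorithms, statistical or not, with pools of size up to $2^{2^{\Omega(d)}}$.

\smallskip\noindent{\bf Active SQ dimension:}
For a fixed distribution we define a dimension that determines the number of active SQs needed for learning, up to polynomial factors (Theorem~\ref{th:dim}). We use it to show that passive SQ learnability over the input distribution alone would not suffice for our main result.

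\smallskip\noindent{\bf Differentially-private active learning:}
Suppose that the problem can be learned privately from $s$ examples, and that $\A$ has error at most a small constant times $1/s$. Then it can be learned privately with $O(m)$ labels and a polynomially large database (Theorem~\ref{th:private}). This holds for $(\alpha,\delta)$-differential privacy with $\delta$ any fixed inverse polynomial in the size of the database, and the number of labels does not depend on $\alpha$. The reduction is efficient and preserves noise tolerance. For halfspaces over isotropic log-concave distributions it gives a private, noise-tolerant learner whose label complexity is nearly linear in the dimension.

\subsection{Additional Related Work}
K\"a\"ari\"ainen \cite{Kaa06} converts noiseless active learners into noise-tolerant ones by repeating each request, which requires fresh noise on the same point. Hanneke and Yang \cite{HY15} emulate repetition by sampling from small cells, with no limit on unlabeled data. Balcan and Hanneke \cite{BH12} bound the label complexity under bounded noise by the splitting index of Dasgupta \cite{Das05}. Their inefficient algorithm already indicates that noise costs a factor at most polynomial in $d$; we identify that factor. Price and Zhou \cite{PZ23} treat adversarial noise. They compete with the best algorithm that already tolerates the noise, in time polynomial in the number of hypotheses. Hopkins et al.\ \cite{HKLM22} give general reductions to noiseless learning in the passive setting.

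The training schedules of our two simulations come from imitation learning. Theorem~\ref{th:simulate} follows the forward training of Ross and Bagnell \cite{RB10}, with the target in the role of the expert. Theorem~\ref{th:upper} follows the online approach of Ross, Gordon and Bagnell \cite{RGB11}, with a potential function familiar from noisy binary search \cite{Now11}. Both of our lower bound examples start from a known construction in which a rare region spells out the location of a singleton (see \cite{PZ23}). Our dimension is modeled on those in \cite{BCGKL07,Fel17}.

Beimel, Nissim and Stemmer \cite{BNS15} reduce the label complexity of private learning to about that of non-private \emph{passive} learning. Our private algorithm uses subsample-and-aggregate \cite{NRS07}, the labeling of data by an ensemble \cite{PAEGT17,BTT18}, and the fact that sampling followed by thresholding is private \cite{LQS12}. Unlike in \cite{PAEGT17,BTT18}, the data labeled by the ensemble is private too, and the ensemble has constant size.

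\smallskip\noindent{\bf Organization:} Section~\ref{sec:sim} gives the efficient simulation. Section~\ref{sec:noise} determines the cost of noise. The dimension is in Section~\ref{sec:dim} and privacy is in Section~\ref{sec:privacy}.

\section{Making Active Algorithms Statistical}\label{sec:sim}
\subsection{Preliminaries}
Let $\C$ be a class of functions from $X$ to $\on$, let $f\in\C$ be the target, and let $D$ be a distribution on $X$. We make the usual measurability assumptions and write $\dist_D(g,h)=\pr_D[g(x)\ne h(x)]$. An algorithm \emph{learns to error $\eps$} if, for every target, it outputs $h$ with $\dist_D(h,f)\le\eps$ with probability at least $2/3$. We let $b$ bound the number of bits in a point and in the description of the target. Efficient means polynomial in $b$ and the inverses of the error and confidence parameters. We write $\log$ for $\log_2$.

An \emph{$(m,N)$-algorithm} receives a pool of $N$ independent points from $D$ and requests $m$ of their labels. It has \emph{$R$ rounds} if the requests come in $R$ batches of fixed sizes $m_1,\dots,m_R\geq 1$. Any algorithm that makes at most $m$ requests can be put in this form with $R=m$. By clocking the algorithm, we assume that its resource bounds hold whatever answers it receives. We write $\A^h$ for an execution in which the requests are answered by the function $h$.

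Under \emph{bounded noise} of rate $\eta<1/2$, the label of each example $x$ is flipped independently with some probability $\eta(x)\le\eta$. RCN is the case $\eta(x)\equiv\eta$. Each example is labeled once, so requesting it again returns the same value.

We recall the model of \cite{BF13}. A \emph{filter} is a function $\chi:X\to[0,1]$, and $D_{|\chi}$ is the distribution with density $\chi/\E_D[\chi]$ relative to $D$. An \emph{active SQ} consists of a filter $\chi$, a function $\phi:X\times\on\to[-1,1]$, a tolerance $\tau$ and a filter tolerance $\tau_0$. If $\E_D[\chi]\ge\tau_0$, the answer is within $\tau$ of $\E_{D_{|\chi}}[\phi(x,f(x))]$. Otherwise it is arbitrary. A passive SQ has $\chi\equiv1$. An algorithm is \emph{label-statistical} if it uses only SQs and unlabeled samples. When the learner can sample $D$ by itself, no unlabeled samples are needed. The number of labels needed to answer an active SQ depends on $\tau$ and not on $\tau_0$.

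\subsection{The simulation}
We first observe that any rule for choosing a point from a pool is a filter.

\begin{lemma}\label{lem:filter}
Suppose that a randomized procedure receives independent points $x_1,\dots,x_N\sim D$ and selects an index $I$. Then $x_I\sim D_{|\chi}$ for a filter $\chi$ with $\E_D[\chi]=1/N$. Given $x$, a coin with bias $\chi(x)$ can be tossed using $N-1$ unlabeled samples and one run of the procedure.
\end{lemma}
\begin{proof}
Put $x$ at a uniformly random position, fill the other positions with samples from $D$, and let $\chi(x)$ be the probability that the position of $x$ is selected. For every set $Y\subseteq X$,
\[
\pr[x_I\in Y]=\sum_{i=1}^N\pr[I=i,\ x_i\in Y]=N\cdot\E_D[\chi(x)\mathbf 1_Y(x)].
\]
Taking $Y=X$ gives $\E_D[\chi]=1/N$, and then the identity says that $x_I\sim D_{|\chi}$.
\end{proof}

\begin{algorithm}[h]
\caption{{\tt Simulate}: running an active algorithm $\A$ by passive learning}
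\begin{algorithmic}[1]
\FOR{$t=1$ to $R$}
\STATE Let $\chi_t$ be the filter of the following procedure: run $\A$ on the pool, answer each round $i<t$ by $h_i$, and select a uniformly random request of round $t$.
\STATE Learn $f$ over $D_{|\chi_t}$ to obtain $h_t$.
\ENDFOR
\STATE Run $\A$ on a fresh pool, answering each round $t$ by $h_t$, and return its output.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:simulate}
Let $\A$ be an $(m,N)$-algorithm with $R$ rounds and let $\delta\in(0,1)$. Suppose that each learning step of {\tt Simulate} achieves error $\delta/(2m)$ with probability at least $1-\delta/(2R)$. Then the output of {\tt Simulate} is within total variation distance $\delta$ of the output of $\A^f$. Every filter satisfies $\E_D[\chi_t]=1/N$. Applying $\chi_t$ to a point, or sampling from $D_{|\chi_t}$, takes at most $N$ unlabeled samples, one run of $\A$ and $m$ evaluations of hypotheses.
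\end{theorem}
\begin{proof}
The claims about filters follow from Lemma~\ref{lem:filter}. With probability at least $1-\delta/2$ all learning steps succeed. Fix hypotheses $h_1,\dots,h_R$ for which this holds, and consider the final run.

Its requests in round $t$ depend only on its pool, its coins and $h_1,\dots,h_{t-1}$. A random one of them therefore has distribution exactly $D_{|\chi_t}$. This is true even though some earlier answers may be wrong, because $\chi_t$ was defined using the same hypotheses. The expected number of wrong answers in the final run is thus
\[
\sum_{t=1}^R m_t\cdot\dist_{D_{|\chi_t}}(h_t,f)\le\delta/2 .
\]
If no answer is wrong, the run coincides with $\A^f$ on the same pool and coins.
\end{proof}

\begin{corollary}\label{cor:sq}
Suppose that $\C$ is efficiently learnable over all distributions by a passive label-statistical algorithm. Then, over every $D$, every $(m,N)$-algorithm with running time $T$ can be simulated to within total variation distance $\delta$ by an active label-statistical algorithm. The simulation runs in time $\poly(T,N,b,1/\delta)$ and asks $\poly(m,b,1/\delta)$ active SQs, with tolerance $1/\poly(m,b,1/\delta)$ and filter tolerance $1/N$.

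Conversely, if $\C$ is efficiently PAC learnable and such simulations exist, then $\C$ is efficiently learnable over all distributions by a passive label-statistical algorithm.
\end{corollary}
\begin{proof}
Use the passive learner in {\tt Simulate}. Its query $\phi$ in step $t$ becomes the active SQ $(\chi_t,\phi)$, and its unlabeled samples are drawn from $D_{|\chi_t}$. For the converse, a PAC learner is an active learner with $m=N$, so it has a simulation. Each active SQ in the simulation is the ratio of $\E_D[\chi\phi]$ and $\E_D[\chi]$, and can be answered by two passive SQs of tolerance $\Omega(\tau/N)$.
\end{proof}

\begin{remark}
The filters can be made deterministic. Store $n$ independent copies of the randomness used by the coin of Lemma~\ref{lem:filter}, and let $\hat\chi(x)$ be the fraction that select $x$. The expectation of $\E_D|\hat\chi-\chi|$ is at most $n^{-1/2}$. So for $n=\poly(m,N,1/\delta)$ we have $\E_D|\hat\chi-\chi|\le\delta/(4mN)$ with probability at least $1-\delta/(4R)$. Then $\E_D[\hat\chi]\in[1/(2N),2/N]$, and error $\delta/(8m)$ over $D_{|\hat\chi}$ implies error $\delta/(2m)$ over $D_{|\chi}$.
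\end{remark}

\subsection{Noise tolerance}
The passive learner in {\tt Simulate} does not have to be statistical.

\begin{corollary}\label{cor:noise}
Suppose that $\B$ learns $\C$ over all distributions under RCN (or under bounded noise), reaching error $\eps'$ with probability $1-\delta'$ from $S(\eps',\delta')$ examples. Then every $(m,N)$-algorithm $\A$ with $R$ rounds can be simulated under the same noise, to within total variation distance $\delta$, using $R\cdot S(\frac{\delta}{2m},\frac{\delta}{2R})$ labels. The simulation is efficient if $\A$ and $\B$ are.
\end{corollary}
\begin{proof}
Generate each example for $\B$ from a fresh pool, and request only the label of the selected point. The selection does not look at any label in that pool. So $\B$ receives independent examples from $D_{|\chi_t}$ with the original noise.
\end{proof}

If $\B$ needs only an upper bound on the noise rate, then so does the simulation. Efficient passive SQ learners have such RCN-tolerant versions \cite{Kea98}. For these classes, this removes the difficulty with unknown noise rates noted in \cite{BF13}.

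\paragraph{Examples:} The corollaries apply to conjunctions, decision lists and axis-aligned rectangles \cite{Kea98}, and to halfspaces \cite{BFKV97} and hence polynomial threshold functions of constant degree. They cover learners that are built around individual examples, such as query by committee \cite{FSST97}, greedy splitting \cite{GSS13} and diameter-based learning \cite{TD17}, whenever these are efficient. The simulation is accurate for every fixed $f$ and $D$, so guarantees that hold on average over a prior are preserved as well.

\section{The label cost of noise tolerance}\label{sec:noise}
In this section we ignore running time and write $\gamma=1-2\eta$.

\subsection{A simulation with linear overhead}
\begin{theorem}\label{th:upper}
Let $\C$ have VC dimension $d\ge1$. Given $\eta$, every $(m,N)$-algorithm $\A$ can be simulated under bounded noise of rate $\eta$, to within total variation distance $\delta$, using
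\[
T=O\left(\frac{md}{\gamma^2\delta}\log\frac{2mdN}{\gamma\delta}\right)
\]
labels and $\poly(m,d,N,1/\gamma,1/\delta)$ unlabeled samples.
\end{theorem}
\begin{proof}
We first pass to a finite class. Let $\zeta=\delta/(6NT)$. Draw $O(d\log(1/\zeta)/\zeta)$ unlabeled points, and let $G\subseteq\C$ contain one function for each way in which $\C$ labels them. By Sauer's lemma, $\ln|G|=O(d\log(1/\zeta))$. With probability at least $1-\delta/3$, the member of $G$ that agrees with $f$ on these points is within distance $\zeta$ of $f$ \cite{BEHW89}. The rest of the simulation draws $NT$ points, and $\A$ draws $N$. Replacing $f$ by that member therefore changes the two output distributions by at most $(NT+N)\zeta\le\delta/3$ in total. We now assume that $f\in G$.

Let $\pi_1$ be uniform on $G$. For $t=1,\dots,T$, let $h_t$ be the majority vote under $\pi_t$, and run $\A^{h_t}$ on a fresh pool. Choose one of its $m$ requests uniformly at random, call it $x_t$, and obtain its noisy label $y_t$. Set
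\[
\pi_{t+1}(g)\ \propto\ \pi_t(g)\,\bigl(1+\gamma y_tg(x_t)/2\bigr).
\]
At the end, return the output of a uniformly random one of the $T$ runs.

Let $p_t$ be the $\pi_t$-weight of the functions that disagree with $f$ on $x_t$, and let $z_t=y_tf(x_t)$. Then
\[
\frac{\pi_t(f)}{\pi_{t+1}(f)}=1-p_t+p_t\rho_t,\qquad\text{where}\quad
\rho_t=\frac{1-\gamma z_t/2}{1+\gamma z_t/2}=\frac{1+\gamma^2/4-\gamma z_t}{1-\gamma^2/4}.
\]
Given $x_t$ and the past, $\E[z_t]\ge\gamma$, and so $\E[\rho_t]\le1-\gamma^2/2$. Using $\ln(1+v)\le v$, we get
\[
\E[\ln\pi_{t+1}(f)-\ln\pi_t(f)]\ge\gamma^2\E[p_t]/2 .
\]
Summing over $t$ gives $\sum_t\E[p_t]\le2\ln|G|/\gamma^2$.

If $h_t(x_t)\ne f(x_t)$ then $p_t\ge1/2$. So run $t$ contains a wrong answer with probability at most $m\pr[h_t(x_t)\neq f(x_t)]\le 2m\E[p_t]$. For the returned run this probability is at most $4m\ln|G|/(\gamma^2T)$, which is at most $\delta/3$ for a large enough constant in $T$. A run with no wrong answer coincides with $\A^f$ on the same pool and coins.
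\end{proof}

\subsection{A matching lower bound}
Without noise, one positive label proves that a region contains positive points. With noise, a learner must either detect a small change in the frequency of positive labels or work out where the positive points are. We make both options expensive.

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that the following holds. Let $\eta\in[1/4,1/2)$, and let $d$ and $M$ be integers with $c^{-1}\log(M/\gamma)\le d\le M$. There exist a class $\C$ with $|\C|\le2^{2d}$, a distribution $D$ and $\eps=\Theta(\gamma^2/M^2)$ such that:
\begin{enumerate}
\item Without noise, $\C$ can be learned over $D$ to error $\eps$ with $O(M\log(M/\gamma))$ labels and $\poly(M/\gamma)$ unlabeled samples.
\item Under RCN of rate $\eta$, every algorithm that learns $\C$ over $D$ to error $\eps$ from a pool of at most $2^{2^{d/4}}$ points needs more than $cMd/\gamma^2$ labels.
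\end{enumerate}
\end{theorem}
\begin{proof}
Let $J=2^d$, let $K=2^\ell$ be the least power of two that is at least $100M^2/\gamma^2$, and let $\eps=1/(2K)$. For small $c$ we have $\ell\le d$.

The domain has $K$ \emph{main points} $a\in\{0,1\}^\ell$, each of probability $(1-\eps)/K$. With the remaining probability $\eps$, the distribution $D$ produces a \emph{hint point} $(i,v,z)$. Here $i\in[\ell]$ and $v\in\{0,1\}$ are uniform, and $z\in\{0,1\}^J$ has independent coordinates, each equal to $1$ with probability $1/M$. For $a\in\{0,1\}^\ell$ and $j\in[J]$, the function $f_{a,j}$ is positive exactly on the main point $a$ and on the hint points with $v=a_i$ and $z_j=1$. Functions with different $a$ are at distance at least $2(1-\eps)/K>2\eps$.

For the first claim, for each $i$ request labels of hint points with first coordinate $i$ until one is positive. This reveals $a_i$. Output the function that is positive only on $a$. In expectation this takes $2M\ell$ labels and $2M\ell^2/\eps$ unlabeled samples, and Markov's inequality gives the claim.

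For the second claim, let $n=\lfloor2^{2^{d/4}}\rfloor$ and $q=\lfloor cMd/\gamma^2\rfloor\le M^2/\gamma^2$. We may assume that the learner requests exactly $q$ distinct examples from a pool of size $n$. A \emph{history} is a sequence of distinct indices of pool examples, together with their reported labels. We choose $(a,j)$ uniformly and show that the learner succeeds with probability less than $2/3$.

\smallskip\noindent\emph{Truncated likelihood ratios.}
Fix $a$. For each $j$ define a function $L_j$ of the history, starting from $L_j=1$. Call $j$ \emph{live} while $L_j\le\sqrt J$. When an example $x$ with label $y$ is appended, multiply $L_j$ by $((1-\eta)/\eta)^y$ if $j$ is live and $x$ is a hint point with $f_{a,j}(x)=1$. Otherwise leave $L_j$ unchanged. Let $w_j=L_j/\sqrt J$ if $j$ is live and $w_j=0$ otherwise, so that $w_j\in[0,1]$.

Let $\Lambda=\ln(100Kn(2n)^q)$. Call the pool \emph{good} if, for every $a$, every history of length less than $q$, and every hint example $(i,v,z)$ of the pool outside that history,
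\begin{equation}\label{eq:good}
\sum_jw_jz_j\le\frac2M\sum_jw_j+\Lambda .
\end{equation}
There are at most $Kn(2n)^q$ choices of $a$, the indices and the labels. For each choice $z$ is independent of $w$, and
\[
\E_z\Bigl[\exp\Bigl(\sum_jw_jz_j\Bigr)\Bigr]\le\exp\Bigl(\frac2M\sum_jw_j\Bigr)
\]
because $e^w-1\le 2w$ on $[0,1]$. So (\ref{eq:good}) fails with probability at most $e^{-\Lambda}$, and the pool is good with probability at least $0.99$. Also $\Lambda=O(M^2\gamma^{-2}2^{d/4})$, so $\Lambda\le\sqrt J/M^2$ for small $c$. From now on fix a good pool and the coins of the learner.

\smallskip\noindent\emph{The labels carry little information.}
Let $P$ be the distribution of the history when all true labels are $-1$. Let $Q_{a,j}$ be its distribution in the following experiment: a requested example has true label $1$ exactly when it is a hint point, $f_{a,j}$ is positive on it, and $j$ is live. Noise is applied in both cases. At every time, $L_j$ is the density of $Q_{a,j}$ relative to $P$. Let $Q_a$ be the average of $Q_{a,j}$ over $j$. Its density is $L=\frac1J\sum_jL_j>0$, and so $\E_{Q_a}[1/L]=1$ at every time.

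Under $Q_a$, let $p_t$ be the probability that the $t$-th request has true label $1$, given the preceding history. This is $0$ for a main point. For a hint point, Bayes' rule and (\ref{eq:good}) give
\[
p_t\le\frac{\sqrt J\sum_jw_jz_j}{JL}\le\frac2M+\frac{\Lambda}{\sqrt J\,L}\le\frac2M+\frac1{M^2L}.
\]
Since $p_t\le1$, the last term can be replaced by its minimum with $1$, and hence $p_t^2\le8/M^2+2/(M^2L)$. Therefore
\[
\E_{Q_a}[p_t]\le3/M\qquad\text{and}\qquad\E_{Q_a}[p_t^2]\le10/M^2 .
\]
If a true label is $1$ with probability $p$, the reported label is $1$ with probability $\eta+\gamma p$. Its KL divergence from a label under $P$ is at most the $\chi^2$ divergence, which is $\gamma^2p^2/(\eta(1-\eta))\le6\gamma^2p^2$. We apply the chain rule to $Q_a$, and then to each $Q_{a,j}$, where $p\in\{0,1\}$. This gives
\begin{equation}\label{eq:kl}
\KL(Q_a\|P)\le\frac{60\gamma^2q}{M^2}\le60c,\qquad
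\frac1J\sum_j\KL(Q_{a,j}\|P)\le\frac{18\gamma^2q}{M}\le18cd .
\end{equation}

\smallskip\noindent\emph{Removing the truncation.}
Let $F_{a,j}$ be the event that $j$ stops being live. On this event the final value of $L_j$ exceeds $\sqrt J$, so $P(F_{a,j})\le J^{-1/2}$ by Markov's inequality. For any distribution $Q$ and event $F$, data processing gives $\KL(Q\|P)\ge Q(F)\ln(1/P(F))-\ln2$. By (\ref{eq:kl}) and $d\ge1/c$,
\[
\frac1J\sum_jQ_{a,j}(F_{a,j})\le\frac{18cd+\ln2}{(d/2)\ln2}=O(c).
\]

Let $W_a$ be the event that the learner requests an example at the main point $a$, or outputs a hypothesis within $\eps$ of $f_{a,j'}$ for some $j'$. Each history lies in $W_a$ for at most $q+1$ values of $a$. So the average of $P(W_a)$ over $a$ is at most $(q+1)/K\le1/50$. By Pinsker's inequality and (\ref{eq:kl}), $Q_a(W_a)\le P(W_a)+\sqrt{30c}$.

Couple the real execution on target $f_{a,j}$ with the experiment $Q_{a,j}$ by using the same label flips. If neither $F_{a,j}$ nor $W_a$ occurs in the experiment, the two coincide and the learner fails. The overall probability of success is therefore at most $0.01+O(c)+1/50+\sqrt{30c}$. This is less than $2/3$ for small $c$.
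\end{proof}

\section{Active SQ dimension}\label{sec:dim}
In this section $D$ is fixed and known, and $\la u,\psi\ra=\E_D[u\psi]$. A \emph{test} is a function $u:X\to\mathbb R$ with $\E_D|u|\le1$ and $|u|\le1/\tau_0$.

Tests are equivalent to active SQs with filter tolerance $\tau_0$. If $\E_D[\chi]\ge\tau_0$, the value of the query $(\chi,\phi)$ is a known constant plus $\la u,f\ra$, for the test
\[
u=\frac{\chi\cdot(\phi(\cdot,1)-\phi(\cdot,-1))}{2\E_D[\chi]}.
\]
Conversely, given a test $u$, choose $\chi$ with $\tau_0|u|\le\chi\le1$ and $\E_D[\chi]=\tau_0$. The query $\phi(x,y)=\tau_0u(x)y/\chi(x)$, with $0/0=0$, then has value $\la u,f\ra$.

\begin{definition}
A finitely supported distribution $\pi$ on $\C$ is \emph{$\eps$-spread} if $\pr_{g\sim\pi}[\dist_D(g,h)\le\eps]\le1/2$ for every $h:X\to\on$. The \emph{active SQ dimension} is
\[
\ASD(\C,D,\eps,\tau,\tau_0)=\sup_{\pi,\psi}\Bigl(\max_u\pr_{g\sim\pi}\bigl[|\la u,g-\psi\ra|>\tau\bigr]\Bigr)^{-1},
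\]
where $\pi$ is $\eps$-spread, $\psi:X\to[-1,1]$, and $u$ is a test. It is $0$ if no such $\pi$ exists.
\end{definition}

\begin{theorem}\label{th:dim}
Let $\C$ have VC dimension $d\geq1$, let $\eps,\tau,\tau_0\in(0,1)$, and let $k=\ASD(\C,D,\eps,\tau,\tau_0)$.
\begin{enumerate}
\item Learning to error $\eps$ with tolerance $\tau$ and filter tolerance $\tau_0$ requires at least $k/6$ active SQs.
\item Learning to error $8\eps$ is possible with $O\bigl((k+1/\tau)\,d\log\frac{2}{\eps\tau\tau_0}\bigr)$ active SQs of tolerance $\tau/16$ and filter tolerance $\min\{\tau_0,\eps\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\pi$ and $\psi$, and let $\kappa$ be the maximum in the definition. Answer each test $u$ by $\la u,\psi\ra$ whenever this answer is valid. For fixed coins, these answers lead to a fixed sequence of $q$ queries and a fixed output. They are all valid except for a set of targets of $\pi$-weight at most $q\kappa$, and the output is accurate for a set of weight at most $1/2$. So $2/3\le1/2+q\kappa$, which proves the first claim.

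For the second claim, let $\zeta=\min\{\eps,\tau\tau_0/32\}$. Let $G\subseteq\C$ be a $\zeta$-cover of $\C$ with $\log|G|=O(d\log(1/\zeta))$ \cite{Hau95}, and let $f'\in G$ be within $\zeta$ of $f$. For every test, $|\la u,f-f'\ra|\le\tau/16$. Maintain a set $V$, initially $G$, and a list of hypotheses, initially empty. While $V$ is nonempty, let $\pi$ be uniform on $V$ and proceed as follows.

If $\pi$ is not $\eps$-spread, some $h$ is within $\eps$ of more than half of $V$. Add $h$ to the list and remove those functions from $V$.

Otherwise let $\psi=\E_{g\sim\pi}[g]$. There is a test $u$ with $|\la u,g-\psi\ra|>\tau$ for at least a $1/k$ fraction of $V$. Ask it, receive an answer $\mu$, and remove all $g$ with $|\la u,g\ra-\mu|>\tau/8$. This never removes $f'$. Let $\beta$ be the fraction removed. If $|\mu-\la u,\psi\ra|\le\tau/2$ then $\beta\ge1/k$. If not, then $\tau/2<\E_\pi|\la u,g\ra-\mu|\le\tau/8+3\beta$, and so $\beta\ge\tau/8$.

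The process ends after $O((k+1/\tau)\log(2|G|))$ queries, with a list of size at most $\log(2|G|)$. Since $f'$ was removed in a step of the first kind, the list contains some $h^*$ within $2\eps$ of $f$.

While the list contains $h,h'$ at distance more than $6\eps$, estimate $\E_D[hf\mid h\ne h']$. Discard $h'$ if the answer is positive, and discard $h$ otherwise. If $h^*$ is one of the two, its correlation with $f$ on this region exceeds $1/3$, so it is kept. At the end every remaining hypothesis has error at most $8\eps$.
\end{proof}

\paragraph{A separation for a fixed distribution:}
Corollary~\ref{cor:sq} uses the passive learner on distributions other than $D$. We show that this cannot be avoided. Let $K=2^\ell$ and $\eps=1/(2K)$. Take $K$ main points as in Theorem~\ref{th:lower}, and spread the remaining probability $\eps$ uniformly over the cube $\{0,1\}^{\ell^2}$. For $s\in\{0,1\}^{\ell^2}$, let $f_s$ be the parity $(-1)^{s\cdot x}$ on the cube. Among the main points, let it be positive only on the one given by the first $\ell$ bits of $s$.

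Gaussian elimination learns this class with $O(\log^2(1/\eps))$ labels in time $\poly(1/\eps)$. A passive SQ algorithm learns it to error $\eps$ in time $\poly(1/\eps)$ by checking each main point.

Now let $\pi$ be uniform, and let $\psi$ equal $-1$ on the main points and $0$ on the cube. Fix a test $u$. Since $\E_D|u|\le1$, the main points contribute more than $\tau/2$ to $|\la u,f_s-\psi\ra|$ for at most a $4/(\tau K)$ fraction of $s$. Since $\E_D[u^2]\le1/\tau_0$, Parseval's identity shows that the cube contributes more than $\tau/2$ for at most $4/(\tau^2\tau_0)$ of the $2^{\ell^2}$ values of $s$. For $\tau,\tau_0\ge\eps^{O(1)}$ the dimension is therefore $\Omega(\tau/\eps)$. So an algorithm with $q$ such queries has $q/\tau=\Omega(1/\eps)$, and the exponential savings are lost.

\section{Differentially-private active learning}\label{sec:privacy}
We use the model of \cite{BF13}. The learner sees the points in a database of labeled examples and requests some of the labels. Only the final hypothesis is released. Two databases are \emph{adjacent} if they differ in one record, in its point, its label or both.

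\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm is \emph{$(\alpha,\delta)$-differentially-private} if its output distributions $P_S$ and $P_{S'}$ on any adjacent databases satisfy $P_S(O)\le e^\alpha P_{S'}(O)+\delta$ for every event $O$.
\end{definition}

\begin{theorem}\label{th:private}
Let $\alpha,\delta\in(0,1)$ and let $t\ge1$ be an integer. Let $\B$ be a $(1,\delta)$-differentially-private algorithm that learns $\C$ over $D$ to error $\eps$, with probability at least $9/10$, from $s\ge1+\log(1/\delta)$ noiseless examples. Let $\A$ be an $(m,N)$-algorithm that learns $\C$ over $D$ to error $1/(200ts)$, possibly from noisy labels.

Then there is an $(\alpha,\delta)$-differentially-private active algorithm that learns $\C$ over $D$ to error $\eps$, with probability at least $7/10$, under the same noise as $\A$. It uses $O(mt\log(2t))$ labels and a database of size
\[
n=O\left(\frac{Nt\log(2t)\,\delta^{-1/t}+s}{\alpha}\right).
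\]
Its running time is polynomial in $n$ and the running times of $\A$ and $\B$.
\end{theorem}

In particular, to obtain $\delta=n^{-c}$ for a constant $c$, take $t=\lceil2c\rceil$. Then $\delta^{-1/t}\le\sqrt n$, so a database of size $\poly(N,s,1/\alpha)$ suffices and the number of labels is $O(m)$.

\begin{proof}
Let $\A^*$ return the majority vote of $O(\log(2t))$ runs of $\A$ on disjoint pools. With probability at least $1-1/(20t)$, at least $3/5$ of these runs succeed. In that case, wherever the majority errs, successful runs making up at least a tenth of all runs also err. By Markov's inequality the error of $\A^*$ is then at most $1/(20ts)$.

Divide the database into $K=\lceil10t\delta^{-1/t}/\alpha\rceil$ \emph{blocks}, each large enough for $\A^*$, and a \emph{reserve} of $n_1=\lceil11s/\alpha\rceil$ records. We use Algorithm~\ref{alg:private}, in which $\bot$ denotes failure.

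\begin{algorithm}[h]
\caption{{\tt Privatize}: private learning from $t$ runs of an active learner}\label{alg:private}
\begin{algorithmic}[1]
\STATE With probability $1/10$, return $\bot$.
\STATE Choose $t$ distinct blocks uniformly at random and run $\A^*$ on each of them.
\STATE Choose a uniformly random sequence $U$ of $s$ distinct records from the reserve.
\STATE If the $t$ hypotheses disagree on some point of $U$, return $\bot$.
\STATE Label the points of $U$ by the common predictions and return the output of $\B$ on them.
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\emph{Accuracy.}
All $t$ runs succeed except with probability $1/20$. They then label all of $U$ correctly except with probability $1/20$. The first step and $\B$ each fail with probability at most $1/10$. The total is $3/10$.

\smallskip\noindent\emph{A change in a block.}
Let $S$ and $S'$ differ in a record of one block. Fix $U$ and the coins of $\A^*$ for every block, so that each block determines a labeling of $U$. It suffices to prove privacy for the intermediate result, which is either $\bot$ or the common labeling.

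Let $y$ be the labeling of the changed block under $S$, and let $a$ be the number of blocks with labeling $y$ under $S$. The result $y$ has probability $\frac9{10}\binom at/\binom Kt$ under $S$ and at least $\frac9{10}\binom{a-1}t/\binom Kt$ under $S'$. If $a\ge2t/\alpha$, the ratio is at most $a/(a-t)\le1+\alpha$. Otherwise the probability under $S$ is at most $(a/K)^t\le\delta$.

Every other labeling is at least as likely under $S'$ as under $S$. The probability of $\bot$ is at least $1/10$ and changes by at most $t/K\le\alpha/10$. Thus $P_S(O)\le(1+\alpha)P_{S'}(O)+\delta$ for every $O$.

\smallskip\noindent\emph{A change in the reserve.}
Let $S$ and $S'$ differ in record $i$ of the reserve, and fix the $t$ hypotheses. Let $Q$ be the output distribution conditioned on $i\notin U$, which is the same for both databases. We claim that
\begin{equation}\label{eq:reserve}
P_S(O\mid i\in U)\le10\,Q(O)+\delta .
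\end{equation}
For $O=\{\bot\}$ this holds without the term $\delta$, because $Q(\bot)\ge1/10$. So it suffices to consider $O$ with $\bot\notin O$. Let $G$ be the set of reserve records other than $i$ on which all $t$ hypotheses agree.

If $|G|<n_1/2$, the other $s-1$ records of $U$ all lie in $G$ with probability at most $2^{-(s-1)}\le\delta$, and (\ref{eq:reserve}) follows.

Otherwise, given $U\ni i$, form $U'$ by replacing $i$ with a uniformly random reserve record $j\notin U$. Then $U'$ is uniform among the sequences that avoid $i$. Given $U$, we have $j\in G$ with probability at least $(n_1/2-s)/n_1\ge2/5$. If $U$ passes the agreement check and $j\in G$, then $U'$ passes it too, and the two inputs of $\B$ are adjacent. So $P_S(O\mid U)\le e\cdot P_S(O\mid U')+\delta$ whenever $j\in G$. Averaging over such $j$ and then over $U$ gives $P_S(O\mid i\in U)\le\frac{5e}2Q(O)+\delta$, which proves (\ref{eq:reserve}).

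Finally, let $p=s/n_1$ be the probability that $i\in U$, and note that $10p\le\alpha(1-p)$. Then
\[
P_S(O)\le(1-p)Q(O)+10p\,Q(O)+\delta\le(1+\alpha)(1-p)Q(O)+\delta\le e^\alpha P_{S'}(O)+\delta .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:pure}
Suppose that $\B$ is $(1,0)$-differentially-private and outputs strings of $r$ bits. Let $\delta=\alpha2^{-r}/30$ and $t=\lceil\log(1/\delta)\rceil$. Under the assumptions of Theorem~\ref{th:private}, $\C$ can be learned with $(\alpha,0)$-differential privacy from $O(mt\log(2t))$ labels and a database of size $\poly(N,s,r,1/\alpha)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:private} and replace $\bot$ by a fixed string. With probability $1/30$, output a uniformly random string instead. Every string receives probability $2^{-r}/30$ from this step. This absorbs the additive term, since $\delta+2^{-r}/30\le e^\alpha2^{-r}/30$.
\end{proof}

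\paragraph{Improvement for halfspaces:}
Consider homogeneous halfspaces in $\mathbb R^d$ over an isotropic log-concave distribution. Balcan and Feldman \cite{BF13} give an efficient $(1,0)$-differentially-private learner that uses $\poly(d,1/\eps)$ records, which we take as $\B$. For $\A$ we take the efficient algorithm of Zhang and Li \cite{ZL21}. Under bounded noise it reaches excess error $\eps'$, and hence distance $\eps'/(1-2\eta)$ from the target, with $\tilde O(d(1-2\eta)^{-2}\,\mathrm{polylog}(1/\eps'))$ labels. Theorem~\ref{th:private} gives the following.

\begin{corollary}
For every constant $c$ there is a polynomial-time $(\alpha,n^{-c})$-differentially-private active algorithm that learns homogeneous halfspaces to error $\eps$, over any isotropic log-concave distribution and under bounded noise of rate $\eta$. It uses a database of size $n=\poly(d,1/\eps,1/\alpha,1/(1-2\eta))$, and the number of labels is
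\[
\frac{d}{(1-2\eta)^2}\cdot\mathrm{polylog}\left(\frac{d}{\eps(1-2\eta)}\right).
\]
\end{corollary}

Up to logarithmic factors this matches the lower bound for non-private algorithms \cite{YZ17}. The bounds in \cite{BF13}, which hold with $\delta=0$, are quadratic in $d$ for the uniform distribution and an unspecified polynomial for log-concave distributions.

\section{Discussion}
We showed that an active learner can be designed for clean, non-private data and then made statistical, noise tolerant or private by a passive algorithm with the same property. In the worst case, noise multiplies the number of labels by $\tilde\Theta(d/(1-2\eta)^2)$. Approximate privacy costs a constant number of runs at smaller error.

Several questions remain open. When $D$ is unknown, our statistical simulation uses unlabeled samples, and we do not know when these can be replaced by target-independent queries. The efficient simulation has polynomial overhead, while the one with optimal overhead is not efficient in general. Our lower bound requires $d\le m$, and it is possible that $\poly(m,\log N,1/(1-2\eta))$ noisy labels always suffice. Finally, we do not know whether the extra factor that Corollary~\ref{cor:pure} pays for pure privacy is necessary.

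\end{document}
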